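# Forecasting Curves as Well as the Best Factor Model: Dimension-Free Regret, Adaptation, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive forecasting of a functional time series is studied without assumptions on how the curves are generated. The benchmark is the factor model with orthonormal loadings and univariate AR(1) factors, with all parameters fitted in hindsight. A single forecasting rule is constructed whose cumulative squared error exceeds that of the best $K$-factor model by $O(K\log^2T)$, for every bounded sequence in a Hilbert space and for all $K$ at once. The bound involves no dimension, smoothness, eigenvalue gap, or mixing coefficient, and it is optimal up to one logarithmic factor. For smooth curves, a closed-form rule attains the exact order $\log T$ against arbitrarily many factors. These rates are specific to the benchmark. With one cross-lag, a second own lag, or oblique loadings, the minimax excess error is of order $\sqrt T$.

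**Keywords:** Factor model, Functional time series, Oracle inequality, Sequential prediction, Yield curve

**JEL Classification:** C32, C38, C53

## 1 Introduction

Yield curves and mortality curves are commonly forecast by extracting a few factors and fitting a separate autoregression to each. Diebold and Li (2006) do so with prescribed loadings, and Hyndman and Ullah (2007) with functional principal components (FPCs). Otto and Salish (2019) give a factor model under which the FPC predictor is consistent. Their theory requires a known number of factors, distinct factor variances that dominate the noise, and correctly specified stationary dynamics. In their application, AR(1) factors outperform AR(2) and VAR(1) factors at the two longer horizons.

Other work weakens these conditions. Aue et al. (2015) select the dimension by a prediction error criterion. Building on Bathia et al. (2010), Otto and Salish (2026) identify the factors from autocovariances and estimate their number consistently. These are asymptotic results for a fixed process. The available uniform guarantees are much slower. Mas and Roche (2026) obtain nonparametric minimax rates for functional autoregressions, and the bounds of Alquier et al. (2020) for low-rank autoregressions grow with the dimension.

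Sequential prediction dispenses with a stochastic model. It studies the regret, which is the cumulative error in excess of the best benchmark chosen in hindsight. For linear benchmarks, the regret is logarithmic in $T$ with a factor that grows with the dimension (Vovk 2001, Azoury and Warmuth 2001), or of order $\sqrt T$ without that factor (Cesa-Bianchi et al. 1996). The worst-case bounds for online principal components and matrix experts are also of order $\sqrt T$ (Warmuth and Kuzmin 2008, Gong et al. 2025). Hazan et al. (2017) and Marsden and Hazan (2026) remove the dependence on the dimension of a hidden state. For curves, however, the observation itself is infinite-dimensional.

This paper shows that the AR(1) factor model escapes the tradeoff between dimension and rate. One rule satisfies
$$
\text{out-of-sample squared error}\ \le\ \min_{K\ge1}\Big\{\text{in-sample squared error of the best $K$-factor model}+C\rho_T^2K\log^2T\Big\}
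$$
on every sequence, where $\rho_T$ is the diameter of the data and $C$ is universal. Thus an unknown loading function costs about as much as a scalar parameter, even if it cannot be identified and the model is false. To our knowledge, the best previous dimension-free bound for this benchmark is of order $\sqrt T$.

Two features work together. Orthonormal loadings and univariate dynamics make the forecast operator self-adjoint, so uncertainty about a coefficient can be charged to the regressor and the outcome symmetrically. In an autoregression, the outcome is also the next regressor, so these charges telescope.

The rule is a regularized leader over matrix-valued probability measures. Matrix entropy as a regularizer goes back to Tsuda et al. (2005), and Bansal et al. (2024) use it for measures of this kind. For log-determinant regularizers see Moridomi et al. (2017), and for convex relaxations of rank through second moments see Bertsimas et al. (2023). The new ingredients are the multiscale penalty in Section 3, its curvature bound, and the telescoping argument.

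Section 2 defines the benchmark and Section 3 the estimator. Section 4 contains the main theorem. Section 5 compares factor specifications through lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 The factor model benchmark

Let $H$ be a real separable Hilbert space, such as the square-integrable functions of time to maturity. The AR(1) specification of Otto and Salish (2019) is
$$
Y_t=\mu+\sum_{l=1}^KF_{l,t}\psi_l+\epsilon_t,\qquad F_{l,t}=a_lF_{l,t-1}+\eta_{l,t},\tag{1}
$$
with orthonormal loadings $\psi_l$ and errors $\epsilon_t$ orthogonal to them. Its one-step forecast is $\mu+A(Y_t-\mu)$, where $A=\sum_la_l\,\psi_l\otimes\psi_l$. As the loadings and the coefficients $a_l\in[-1,1]$ vary, $A$ ranges over
$$
\mathcal A_K=\{A:\ A\text{ self-adjoint},\ \operatorname{rank}A\le K,\ \|A\|\le1\}.
$$

We use (1) only as a benchmark. For an arbitrary sequence $Y_1,Y_2,\ldots$ in $H$, define
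$$
L_T(K)=\inf_{c\in H,\ A\in\mathcal A_K}\sum_{t=1}^{T-1}\|Y_{t+1}-c-AY_t\|^2,\qquad \rho_T=\max_{i,j\le T}\|Y_i-Y_j\|.
$$
A forecasting rule maps $Y_1,\ldots,Y_t$ to a forecast $\widehat Y_{t+1|t}\in H$. Its regret is $\sum_{t<T}\|Y_{t+1}-\widehat Y_{t+1|t}\|^2-L_T(K)$. Throughout, $C$ denotes universal constants, which may differ between occurrences.

**Remark 1.** The two-step FPC predictor with AR(1) scores can have linear regret. Let $\phi_1,\phi_2$ be orthonormal and repeat the pattern $\phi_1,\ \phi_2/2,\ 0,\ -\phi_1,\ -\phi_2/2,\ 0$. The empirical FPCs converge to $\phi_1,\phi_2$, and the mean and both score autocorrelations tend to zero. Hence the forecast tends to zero, whichever number of components is used. The operator $\frac25(\phi_1\otimes\phi_2+\phi_2\otimes\phi_1)\in\mathcal A_2$ improves on the zero forecast by $1/5$ every three periods.

## 3 The spectral measure estimator

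We first fix a horizon $n$ that is a power of two and consider observations $X_1,\ldots,X_{n+1}$ with $\|X_t\|\le1$. Applying Gram–Schmidt as they arrive, we may regard them as vectors in $\mathbb R^d$ with $d=n+1$.

A symmetric matrix assigns an eigenprojection to each of its eigenvalues. We relax these projections to positive semidefinite matrices. Let $\mathcal G=\{j/n:\ j=-n,\ldots,n\}$ and
$$
\mathcal W=\Big\{W=(W_a)_{a\in\mathcal G}:\ W_a\in\mathbb R^{d\times d},\ W_a\succeq0,\ \sum_aW_a=I\Big\}.
$$
The mean, second moment, and variance of $W$ are
$$
A=\sum_aaW_a,\qquad B=\sum_aa^2W_a,\qquad D=B-A^2=\sum_a(aI-A)W_a(aI-A).
$$
Hence $\|A\|\le1$ and $0\preceq D\preceq B\preceq I$. The loss of $W$ in period $t$ is
$$
\ell_t(W)=\|X_{t+1}-AX_t\|^2+X_t'DX_t=\|X_{t+1}\|^2-2X_{t+1}'AX_t+X_t'BX_t .
$$
It is affine in $W$. If the $W_a$ are the eigenprojections of $A$, then $D=0$ and $\ell_t$ is the squared forecast error.

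Put $\pi_0=1-1/d$ and $\pi_a=1/(2nd)$ for $a\ne0$, and let $\mathcal S=\{1,\frac12,\frac14,\ldots,\frac1n\}$. The penalty is $R=R_0+\sum_{\varepsilon\in\mathcal S}R_\varepsilon$, where
$$
R_0(W)=\sum_a\operatorname{tr}\big[W_a\log(W_a/\pi_a)\big],\qquad
R_\varepsilon(W)=\log\det(B+\varepsilon I)-\log\det(D+\varepsilon I).
$$
All these terms are nonnegative, because $w\log(w/\pi)\ge w-\pi$ and $B\succeq D$. At the eigenprojections of a rank-$K$ matrix, $R$ is only of order $K\log^2(2n)$. Nevertheless, it is strongly curved wherever the variance $D$ is small.

**Lemma 1.** *Let $W\in\mathcal W$ have all $W_a\succ0$, and let $\dot W$ be a symmetric direction with $\sum_a\dot W_a=0$. Denote by $\dot A,\dot D$ the first derivatives of $A,D$ in this direction, and by $h$ the second derivative of $R$. Then $h>0$ unless $\dot W=0$. Moreover, if $\sigma\in[1/n,7]$, $\|u\|,\|v\|\le2$, and $u'Du,\ v'Dv\le\sigma$, then*
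$$
|u'\dot Av|\le9\sqrt{h\sigma},\qquad |u'\dot Dv|\le5\sqrt{h\sigma}.
$$

With $\kappa=3000$, the estimator at time $t$ is the solution $W^{(t)}$ of
$$
\Phi_t=\min_{W\in\mathcal W}\Big\{\kappa R(W)+\sum_{i<t}\ell_i(W)\Big\}.\tag{2}
$$
By Lemma 1, this is a strictly convex program in $O(n^3)$ variables. We write $A_t$ and $D_t$ for the mean and variance of its solution.

## 4 Predictions and regret bounds

The forecast shrinks the fitted value in the directions where the estimator is uncertain:
$$
\widehat X_{t+1}=\big(I-\tfrac12D_t\big)A_tX_t.\tag{3}
$$
Problem (2) is invariant under the reflection through the span of $X_1,\ldots,X_t$. By uniqueness, $A_t$ and $D_t$ commute with that reflection. Therefore $\widehat X_{t+1}$ lies in the span and defines an element of $H$, of norm at most one.

**Lemma 2.** *Let $p_t=X_t'D_tX_t$.*

*(a) For every $t\le n$,*
$$
\|X_{t+1}-\widehat X_{t+1}\|^2\le\Phi_{t+1}-\Phi_t+\tfrac34(p_{t+1}-p_t)+\tfrac1{4n}.
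$$

*(b) For every $N\le n$, $K\ge1$, and $A\in\mathcal A_K$,*
$$
\sum_{t=1}^N\|X_{t+1}-\widehat X_{t+1}\|^2\le\sum_{t=1}^N\|X_{t+1}-AX_t\|^2+CK\log^2(2n).
$$

It remains to handle the intercept and the unknown horizon and scale. Let $\bar Y_t$ be the mean of $Y_1,\ldots,Y_t$, and center recursively:
$$
X_1=0,\qquad X_t=Y_t-\bar Y_{t-1}\quad(t\ge2).\tag{4}
$$
Let $n_t$ be the smallest number $2^{2^i}$, $i\ge0$, that is at least $t$. Let $b_t$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least $\max_{i\le t}\|X_i\|$, with $b_t=0$ if this maximum is zero.

Whenever $(n_t,b_t)$ changes, restart (2)–(3) with horizon $n_t$ on the observations $X_t/b_t,X_{t+1}/b_t,\ldots$, and multiply its forecasts by $b_t$. While $b_t=0$, forecast zero. Finally, set
$$
\widehat Y_{t+1|t}=\bar Y_t+\widehat X_{t+1}.\tag{5}
$$
This rule has no input other than the past curves.

**Theorem 1.** *For every sequence in $H$, every $T\ge2$, and every $K\ge1$, the rule (5) satisfies*
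$$
\sum_{t=1}^{T-1}\|Y_{t+1}-\widehat Y_{t+1|t}\|^2\le L_T(K)+C\rho_T^2\,K\log^2T .
$$

Taking expectations gives an oracle inequality under arbitrary dependence and misspecification.

**Corollary 1.** *Let the $Y_t$ be square-integrable random curves, and let $m_t=E[Y_{t+1}\mid Y_1,\ldots,Y_t]$. For all $K\ge1$, $c\in H$, and $A\in\mathcal A_K$,*
$$
\frac1T\sum_{t<T}E\|\widehat Y_{t+1|t}-m_t\|^2\le\frac1T\sum_{t<T}E\|c+AY_t-m_t\|^2+C\,E[\rho_T^2]\,\frac{K\log^2T}{T}.
$$
*If all $Y_t$ have the same Gaussian law, with covariance operator $C_Y$, then $E[\rho_T^2]\le8\operatorname{tr}C_Y+16\|C_Y\|\log T$.*

Under model (1) with independent innovations, the first term on the right vanishes at the true parameters. In the stationary Gaussian case, the rate is therefore $K/T$ up to logarithms, uniformly over all models with bounded total variance. This includes tied eigenvalues, factors weaker than the noise, and roots arbitrarily close to one.

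**Remark 2.** For forecasts $k$ periods ahead, apply the rule separately to the $k$ subsequences $Y_i,Y_{i+k},Y_{i+2k},\ldots$. Since $A^k\in\mathcal A_K$, the benchmark covers both direct and iterated AR(1) forecasts. The regret bound is multiplied by $k$.

For smooth curves, a simpler rule removes both $K$ and one logarithm. Given an orthonormal basis $\{\phi_j\}$ and $s\ge0$, let
$$
\Theta_s=\Big\{y\in H:\ \sum_jj^{2s}\langle y,\phi_j\rangle^2\le1\Big\}.
$$
Thus $\Theta_0$ is the unit ball, and a Fourier basis gives Sobolev balls. With $X_t$ as in (4), put
$$
V_t=\sum_{i\le t}X_i\otimes X_i,\qquad S_t=\sum_{i<t}(X_{i+1}\otimes X_i+X_i\otimes X_{i+1}).
$$
Let $\widetilde A_t$ solve the symmetrized Yule–Walker equation
$$
V_t\widetilde A_t+\widetilde A_tV_t=S_t\tag{6}
$$
on the span of $X_1,\ldots,X_t$, and let it vanish on the orthogonal complement. This combines symmetric least squares (Higham 1988) with the forecaster of Vovk (2001) and Azoury and Warmuth (2001). It involves no truncation and no ridge parameter.

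**Theorem 2.** *Let $s>1/2$ and $T\ge2$, and suppose that $Y_1,\ldots,Y_T\in\Theta_s$ for some orthonormal basis. Then*
$$
\sum_{t=1}^{T-1}\|Y_{t+1}-\bar Y_t-\widetilde A_tX_t\|^2\le\inf_{K\ge1}L_T(K)+C_s\log T,
$$
*where $C_s$ depends only on $s$.*

## 5 Application to the choice of factor dynamics

Let $H$ be infinite-dimensional. For a class of benchmark predictors, the minimax regret on $\Theta_s$ is the smallest worst-case regret that any rule achieves over sequences $Y_1,\ldots,Y_T\in\Theta_s$. We compare (1) with three small modifications, each with $\mu=0$ and the convention $Y_0=0$.

- **(VAR1)** There are two orthonormal loadings, and the score vector is forecast by $MF_t$ with $\|M\|\le1$.
- **(AR2)** There are three orthonormal loadings, and score $l$ is forecast by $a_lF_{l,t}+b_lF_{l,t-1}$ with $|a_l|+|b_l|\le1$.
- **(OBL)** There are two unit loadings with $|\langle\psi_1,\psi_2\rangle|\le1/\sqrt2$. The factors are the least squares coefficients of $Y_t$ on them, and are forecast by $a_lF_{l,t}$ with $|a_l|\le1$.

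The first two use the alternative dynamics considered by Otto and Salish (2019).

**Theorem 3.** *(a) For $K\le T$, the minimax regret against $\mathcal A_K$ on $\Theta_0$ is at least $\frac23K(\log\lfloor T/K\rfloor-4)$. For $K=1$, the same bound holds on every $\Theta_s$.*

*(b) For $s\ge0$ and $T\ge4$, the minimax regret against each of (VAR1), (AR2), and (OBL) on $\Theta_s$ is at least $c_sT^{1/(2s+2)}$, where $c_s>0$ depends only on $s$. On $\Theta_0$, it is of exact order $\sqrt T$.*

By part (a), Theorem 2 is sharp. Theorem 1 is sharp up to one logarithm when $K\le T^{1-\delta}$ for a fixed $\delta>0$.

Univariate dynamics are usually defended by counting coefficients, $K$ against $K^2$. Part (b) shows that with unknown loadings the difference is one of rates, and that no finite degree of smoothness removes it. It also shows that orthonormality, which is only a normalization under VAR dynamics, is essential for the fast rate under AR(1) dynamics.

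## 6 Conclusion

The best factor model with orthonormal loadings and AR(1) factors can be matched out of sample at a cumulative cost of order $K\log^2T$. This requires neither identifying the loadings nor selecting their number, and the model need not be true. None of the three modifications in Section 5 admits such a guarantee.

The constant in Theorem 1 is large, and we make no empirical claim for rule (5). The bound scales with the squared diameter of the data, so it is uninformative for integrated series whose range grows like $\sqrt T$. Whether the second logarithm can be removed without smoothness remains open.

## Appendix: Proofs

An auxiliary result disposes of the intercept.

**Lemma A.1.** *Let $X_t$ be given by (4). For every operator $A$ with $\|A\|\le1$ and every $c\in H$,*
$$
\sum_{t<T}\|X_{t+1}-AX_t\|^2\le\sum_{t<T}\|Y_{t+1}-c-AY_t\|^2+\rho_T^2(1+8\log T).
$$

*Proof.* Put $u_t=Y_{t+1}-AY_t$, with running means $\bar u_t$. For $t\ge2$, let $\bar Y_t^+$ be the mean of $Y_2,\ldots,Y_t$. Then
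$$
X_{t+1}-AX_t=(u_t-\bar u_{t-1})+(\bar Y_t^+-Y_1)/t .
$$
The left side and $u_t-\bar u_{t-1}$ have norm at most $2\rho_T$, and the last term has norm at most $\rho_T/t$. Hence
$$
\|X_{t+1}-AX_t\|^2\le(1-1/t)\|u_t-\bar u_{t-1}\|^2+8\rho_T^2/t .
$$
The updating formula for a sample variance gives
$$
\sum_{t=2}^{T-1}(1-1/t)\|u_t-\bar u_{t-1}\|^2=\min_c\sum_{t<T}\|u_t-c\|^2.
$$
The remaining term, $t=1$, is at most $\rho_T^2$. ∎

### Proof of Lemma 1

Dots denote derivatives along the line through $W$ in the direction $\dot W$. Write $|M|$ for the Frobenius norm. For $P\succ0$ and symmetric $M$, write $|M|_P=|P^{-1/2}MP^{-1/2}|$. Fix $\varepsilon\in\mathcal S$ and put $B_\varepsilon=B+\varepsilon I$ and $D_\varepsilon=D+\varepsilon I$.

*Step 1: the entropy.* Work in an eigenbasis of $W_a$, with eigenvalues $w_j$. By the divided difference formula for derivatives of matrix functions (Bhatia 1997, Chapter V), the second derivative of the $a$-th term of $R_0$ is
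$$
h_a=\sum_{j,k}\frac{\log w_j-\log w_k}{w_j-w_k}(\dot W_a)_{jk}^2\ \ge\ \sum_{j,k}\frac{2(\dot W_a)_{jk}^2}{w_j+w_k}.
$$
The quotient is read as $1/w_j$ if $w_j=w_k$. The inequality holds because the logarithmic mean is at most the arithmetic mean. In particular, $\ddot R_0=\sum_ah_a>0$ unless $\dot W=0$.

For symmetric $M$, the Cauchy–Schwarz inequality gives $\operatorname{tr}(M\dot W_a)^2\le h_a\operatorname{tr}(MW_aM)$. Applying it again to the sum over $a$, and using $a^4\le a^2$, we obtain
$$
\max\big\{\operatorname{tr}(M\dot A)^2,\ \operatorname{tr}(M\dot B)^2\big\}\le\ddot R_0\operatorname{tr}(MBM)\le\varepsilon^{-1}\ddot R_0\operatorname{tr}(MB_\varepsilon MB_\varepsilon).
$$
The choices $M=B_\varepsilon^{-1}\dot AB_\varepsilon^{-1}$ and $M=B_\varepsilon^{-1}\dot BB_\varepsilon^{-1}$ yield
$$
\varepsilon|\dot A|_{B_\varepsilon}^2\le\ddot R_0,\qquad\varepsilon|\dot B|_{B_\varepsilon}^2\le\ddot R_0.\tag{A.1}
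$$

*Step 2: the determinant ratio.* Let $Q=AB_\varepsilon^{-1}A$. Since $B_\varepsilon-A^2=D_\varepsilon\succ0$, we have $0\preceq Q\prec I$ and $R_\varepsilon=-\log\det(I-Q)$. Put $J=(I-Q)^{-1}\succeq I$ and $N=\dot A-AB_\varepsilon^{-1}\dot B$. As $A$ and $B$ are linear in $W$, differentiation gives
$$
\dot Q=NB_\varepsilon^{-1}A+AB_\varepsilon^{-1}\dot A,\qquad\ddot Q=2NB_\varepsilon^{-1}N'.
$$
Consequently,
$$
\ddot R_\varepsilon=\operatorname{tr}(J\dot QJ\dot Q)+\operatorname{tr}(J\ddot Q)=\alpha^2+2\beta^2,
$$
where $\alpha=|J^{1/2}\dot QJ^{1/2}|$ and $\beta=|J^{1/2}NB_\varepsilon^{-1/2}|$. Thus every $R_\varepsilon$ is convex, and $h\ge\ddot R_0+\ddot R_\varepsilon$. This proves the first assertion.

By the Woodbury identity,
$$
\Gamma:=D_\varepsilon^{-1}-B_\varepsilon^{-1}=B_\varepsilon^{-1}AJAB_\varepsilon^{-1}\succeq0 .
$$
The formula for $\dot Q$ shows that
$$
J^{1/2}AB_\varepsilon^{-1}\dot A=(J^{1/2}\dot QJ^{1/2})J^{-1/2}-(J^{1/2}NB_\varepsilon^{-1/2})(B_\varepsilon^{-1/2}A).
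$$
Both $J^{-1/2}$ and $B_\varepsilon^{-1/2}A$ have operator norm at most one. Therefore
$$
\operatorname{tr}(\dot A\Gamma\dot A)=|J^{1/2}AB_\varepsilon^{-1}\dot A|^2\le(\alpha+\beta)^2\le\tfrac32\ddot R_\varepsilon.\tag{A.2}
$$

*Step 3: passing from $B$ to $D$.* Since $\dot A$ is symmetric and $B_\varepsilon^{-1},D_\varepsilon^{-1}\preceq\varepsilon^{-1}I$,
$$
|\dot A|_{D_\varepsilon}^2-|\dot A|_{B_\varepsilon}^2=\operatorname{tr}\big[(D_\varepsilon^{-1}+B_\varepsilon^{-1})\dot A\Gamma\dot A\big]\le\frac2\varepsilon\operatorname{tr}(\dot A\Gamma\dot A).
$$
Next, differentiate the definition of $R_\varepsilon$ directly. Since $\ddot D=-2\dot A^2$,
$$
\ddot R_\varepsilon=|\dot D|_{D_\varepsilon}^2-|\dot B|_{B_\varepsilon}^2+2\operatorname{tr}(\dot AD_\varepsilon^{-1}\dot A)\ge|\dot D|_{D_\varepsilon}^2-|\dot B|_{B_\varepsilon}^2 .
$$
Combining these two displays with (A.1), (A.2), and $\varepsilon\le1$ gives
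$$
\varepsilon|\dot A|_{D_\varepsilon}^2\le3h,\qquad\varepsilon|\dot D|_{D_\varepsilon}^2\le h\qquad\text{for all }\varepsilon\in\mathcal S.\tag{A.3}
$$

*Step 4: choice of the scale.* Pick $\varepsilon\in\mathcal S$ with $\sigma/7\le\varepsilon\le\sigma$. Both $u'D_\varepsilon u$ and $v'D_\varepsilon v$ are at most $\sigma+4\varepsilon$. Moreover, $\sigma+4\varepsilon\le5\sqrt{\sigma\varepsilon}$, because $1+4z\le5\sqrt z$ on $[1/16,1]$. Hence $|u'Mv|\le5\sqrt{\sigma\varepsilon}\,|M|_{D_\varepsilon}$ for every symmetric $M$. The assertion follows from (A.3) and $5\sqrt3<9$. ∎

### Proof of Lemma 2

*Proof of (a).* Write $x=X_t$ and $y=X_{t+1}$. For $\theta\in[0,1]$, let $W(\theta)$ minimize $\kappa R+\sum_{i<t}\ell_i+\theta\ell_t$ over $\mathcal W$, and let $\varphi(\theta)$ be the minimum. This path connects $W^{(t)}$ to $W^{(t+1)}$.

Every $W_a(\theta)$ is positive definite. Otherwise $R_0$ would have directional derivative $-\infty$ toward the point $(\pi_aI)_a$, while all other terms are continuously differentiable on $\mathcal W$. By Lemma 1 and the implicit function theorem, $W(\theta)$ is smooth.

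Dots now denote derivatives in $\theta$, and $h$ is the second derivative of $R$ at $W(\theta)$ in the direction $\dot W(\theta)$. Let $e=y-Ax$. The envelope theorem and differentiation of the first-order condition give
$$
\dot\varphi=\ell_t(W(\theta)),\qquad-\ddot\varphi=\kappa h=2e'\dot Ax-x'\dot Dx.\tag{A.4}
$$

Define
$$
\sigma(\theta)=x'Dx+y'Dy+e'De+1/n\ \in[1/n,7].
$$
Since $0\preceq D\preceq I$, each of the vectors $x$, $y$, $e$, and $De$ satisfies the conditions of Lemma 1. By (A.4), $\kappa h\le23\sqrt{h\sigma}$, and hence
$$
\sqrt{h\sigma}\le23\sigma/\kappa,\qquad\kappa h\le529\sigma/\kappa.
$$
Furthermore,
$$
|\dot\sigma|=\big|x'\dot Dx+y'\dot Dy+e'\dot De-2(De)'\dot Ax\big|\le33\sqrt{h\sigma}\le759\sigma/\kappa.
$$
With $\kappa=3000$, this implies $\sigma(\theta)\le2\sigma_0$ on $[0,1]$, where $\sigma_0=\sigma(0)$. Thus $-\ddot\varphi\le1058\sigma_0/\kappa$ and $|y'\dot Dy|\le230\sigma_0/\kappa$. Writing $q=y'D_ty$ and integrating, we obtain
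$$
\ell_t(W^{(t)})\le\Phi_{t+1}-\Phi_t+529\sigma_0/\kappa,\qquad q\le p_{t+1}+230\sigma_0/\kappa.\tag{A.5}
$$
The second inequality uses $p_{t+1}=y'D_{t+1}y$, that is, the fact that the outcome is the next regressor.

Now put $m=A_tx$, $e=y-m$, and $w=e'D_te$. Then $2e'D_tm=q-w-m'D_tm$ and $\|D_tm\|^2\le m'D_tm$. Therefore
$$
\|y-\widehat X_{t+1}\|^2=\|e+\tfrac12D_tm\|^2\le\|e\|^2+\tfrac12(q-w)=\ell_t(W^{(t)})-p_t+\tfrac12(q-w).
$$
Since $\sigma_0=p_t+q+w+1/n$ and $w\ge0$,
$$
-p_t+\tfrac12(q-w)\le\tfrac34(q-p_t)-\tfrac14\sigma_0+\tfrac1{4n}.
$$
After inserting (A.5), the coefficient of $\sigma_0$ is $(529+172.5)/3000-1/4<0$. This proves (a).

*Proof of (b).* Sum (a) over $t\le N$. Since $\Phi_1\ge0$ and $0\le p_t\le1$, the total forecast error is at most $\Phi_{N+1}+1$.

Let $P$ project onto the span of $X_1,\ldots,X_{N+1}$. Replacing $A$ by $PAP\in\mathcal A_K$ does not increase any residual norm, so we may take $A$ to be a $d\times d$ matrix. Round its eigenvalues toward zero to points of $\mathcal G$, and let $W^*$ consist of the eigenprojections of the rounded matrix. Then $D(W^*)=0$ and
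$$
\ell_t(W^*)\le\|X_{t+1}-AX_t\|^2+4/n.
$$
Moreover,
$$
R_0(W^*)\le K\log(2nd)+d\log(1+1/n)\le K\log(2nd)+2,\qquad R_\varepsilon(W^*)\le K\log(1+n).
$$
As $\mathcal S$ has $1+\log_2n$ elements, $R(W^*)\le CK\log^2(2n)$. Evaluating (2) at $W^*$ completes the proof. ∎

### Proof of Theorem 1

Note that $Y_{t+1}-\widehat Y_{t+1|t}=X_{t+1}-\widehat X_{t+1}$ and that $\|X_t\|\le\rho_T$ for $t\le T$. By Lemma A.1, it suffices to bound the regret on the sequence $X_t$ against a fixed $A\in\mathcal A_K$. Periods with $b_t=0$ contribute nothing, since both forecasts are zero.

Split the other periods $t<T$ into maximal blocks on which $(n_t,b_t)$ is constant, and put $g_t=b_t^2(\log_2n_t)^2$. Consider a block ending at $\tau$. It has at most $n_\tau$ periods. In all but possibly the last, both $X_t$ and $X_{t+1}$ have norm at most $b_\tau$. By Lemma 2(b), these periods contribute at most $CKg_\tau$. The last period contributes at most $(b_\tau+b_{\tau+1})^2\le4g_{\tau+1}$.

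The sequence $g_t$ is nondecreasing and grows by a factor of at least four from each block to the next. The sum over all blocks is therefore at most $CKg_T$. Finally, $b_T\le2\rho_T$ and $n_T\le T^2$. ∎

### Proof of Corollary 1

For every square-integrable function $Z$ of $Y_1,\ldots,Y_t$,
$$
E\|Y_{t+1}-Z\|^2=E\|Y_{t+1}-m_t\|^2+E\|Z-m_t\|^2.
$$
Apply this to $Z=\widehat Y_{t+1|t}$ and to $Z=c+AY_t$, and use Theorem 1.

In the Gaussian case, let $\mu$ be the mean and $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of $C_Y$, where we may assume $\lambda_1>0$. Then
$$
E\exp\Big(\frac{\|Y_t-\mu\|^2}{4\lambda_1}\Big)=\prod_j\Big(1-\frac{\lambda_j}{2\lambda_1}\Big)^{-1/2}\le\exp\Big(\frac{\operatorname{tr}C_Y}{2\lambda_1}\Big).
$$
Jensen's inequality gives $E\max_{t\le T}\|Y_t-\mu\|^2\le2\operatorname{tr}C_Y+4\lambda_1\log T$. It remains to use $\rho_T\le2\max_{t\le T}\|Y_t-\mu\|$. ∎

### Proof of Theorem 2

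We have $X_t\in2\Theta_s$ and $\rho_T\le2$. By Lemma A.1 and rescaling, it suffices to treat $X_t\in\Theta_s$ and a self-adjoint benchmark $A$ with $\|A\|\le1$. As before, we may work in the span of $X_1,\ldots,X_T$.

*Step 1: reduction to leverages.* For symmetric $M$, put
$$
f_t(M)=\sum_{i<t}\|X_{i+1}-MX_i\|^2+\|MX_t\|^2.
$$
Equation (6) is the first-order condition for $f_t$, so $f_t(\widetilde A_t+\Delta)=f_t(\widetilde A_t)+\operatorname{tr}(\Delta V_t\Delta)$ for symmetric $\Delta$. Let $U_t=f_t(\widetilde A_t)-\|\widetilde A_tX_t\|^2$. With $x=X_t$, $y=X_{t+1}$, and $\Delta=\widetilde A_{t+1}-\widetilde A_t$, expanding the squares gives
$$
\|y-\widetilde A_tx\|^2=U_{t+1}-U_t+2y'\Delta x-\operatorname{tr}(\Delta V_t\Delta).
$$

Take an eigenbasis of $V_t$, with eigenvalues $v_k$. Since $V_t\succeq xx'$, we have $x_k=0$ if $v_k=0$, and $\sum_{v_k>0}x_k^2/v_k\le1$. Also, $\operatorname{tr}(\Delta V_t\Delta)=\frac12\sum_{j,k}(v_j+v_k)\Delta_{jk}^2$. Maximizing entry by entry bounds $2y'\Delta x-\operatorname{tr}(\Delta V_t\Delta)$ by $2G_t$, where
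$$
G_t=\sum_{v_k>0}x_k^2\,g(v_k),\qquad g(\gamma)=y'(V_t+\gamma I)^{-1}y .
$$
Since $U_1=0$ and $U_T\le f_T(A)$, the regret is at most $1+2\sum_{t<T}G_t$.

Define $\lambda_t(\gamma)=X_t'(V_t+\gamma I)^{-1}X_t$, so that $\lambda_{t+1}=g/(1+g)$. Let $\gamma_*>0$ solve $g(\gamma_*)=1$, and put $\gamma_*=0$ if there is no solution.

The function $\gamma g(\gamma)$ is nondecreasing, so $g(v)\le\gamma_*/v$ for $v<\gamma_*$. The terms of $G_t$ with $v_k<\gamma_*$ therefore sum to at most $\gamma_*$. Since $\lambda_{t+1}\ge1/2$ on $(0,\gamma_*)$, we have $\gamma_*\le4\int_0^\infty\lambda_{t+1}^2\,d\gamma$.

For $v\ge\gamma_*$, the inequality $2/(u+v)\le\int_0^\infty(u+\gamma)^{-1}(v+\gamma)^{-1}d\gamma$ gives
$$
g(v)\le2\lambda_{t+1}(v)\le\int_0^\infty\frac{\lambda_{t+1}(\gamma)}{v+\gamma}\,d\gamma.
$$
The remaining terms of $G_t$ thus sum to at most $\int_0^\infty\lambda_t\lambda_{t+1}\,d\gamma$. Altogether,
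$$
\sum_{t<T}G_t\le5\int_0^\infty\sum_{t\le T}\lambda_t(\gamma)^2\,d\gamma.\tag{A.6}
$$

*Step 2: bounding the leverages.* Let $\Lambda(z)$ be the supremum of $\sum_j\log(1+zp_j)$ over all $p_j\ge0$ with $\sum_jj^{2s}p_j\le1$. Consider any set $\mathcal I$ of $k$ periods. Deleting from $V_t$ the periods outside $\mathcal I$ can only increase $\lambda_t$. The matrix determinant lemma, the bound $u\le-\log(1-u)$, and Hadamard's inequality then give
$$
\sum_{t\in\mathcal I}\lambda_t(\gamma)\le\log\det\Big(I+\gamma^{-1}\sum_{t\in\mathcal I}X_t\otimes X_t\Big)\le\Lambda(k/\gamma).
$$
Hence the $k$-th largest of the numbers $\lambda_t(\gamma)$ is at most $\Lambda(k/\gamma)/k$. The integral in (A.6) is therefore at most
$$
\sum_{k=1}^T\frac1k\int_0^\infty\frac{\Lambda(z)^2}{z^2}\,dz .
$$

Clearly $\Lambda(z)\le z$. With $N=z^{1/(2s+1)}$, we also have $1+zp_j\le\max\{1,(N/j)^{2s}\}(1+Nj^{2s}p_j)$. Thus
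$$
\Lambda(z)\le2s\sum_{j\le N}\log(N/j)+N\le(2s+1)z^{1/(2s+1)}.
$$
These two bounds show that $\int_0^\infty\Lambda(z)^2z^{-2}dz$ is finite for $s>1/2$. ∎

### Proof of Theorem 3

In each case we construct a random sequence on which every rule has large expected regret.

*Proof of (a).* This adapts the Bayesian argument of Vovk (2001). Form $K$ blocks of length $N=\lfloor T/K\rfloor$, and fill any remaining periods with zeros. Draw $a_1,\ldots,a_K$ independently and uniformly from $[-1,1]$. Block $l$ starts at $\phi_l$ and continues by $Y_{t+1}=\xi_{t+1}Y_t$. Given $a_l$, the $\xi_t\in\{-1,1\}$ are independent with mean $a_l$.

Within a block, the benchmark $A=\sum_la_l\phi_l\otimes\phi_l$ gives the conditional mean given the past and $a_l$. After $j$ transitions in the block, the expected excess loss of any rule is at least the expected posterior variance of $a_l$, which is $2/(3(j+2))$. Summing over $j=0,\ldots,N-2$ gives at least $\frac23(\log N-1)$. The transition out of a block costs the benchmark at most 2, and the bound follows. For $K=1$, the sequence takes the values $\pm\phi_1$, which lie in every $\Theta_s$.

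*Proof of (b).* Let $d=\lfloor T^{1/(2s+2)}\rfloor$ and $b=d/(96\sqrt T)$, so that $b\le d^{-s}$. Let $\xi_t$ and $\omega_t$ be independent fair signs. Put $Z_t=b\,\omega_t\phi_{j(t)}$, where $j(t)$ cycles through $3,\ldots,d+2$.

In each construction, $Y_t$ is the sum of $Z_t$ and a vector of norm at most 3 in the span of $\phi_1,\phi_2$. Thus $Y_t\in4\cdot3^s\,\Theta_s$, and rescaling into $\Theta_s$ changes the regret by a factor that depends only on $s$.

For $k\in\{1,2\}$, let $S=\sum_{t\le T-k}\xi_{t+k}Z_t$. Since $E\|S\|^4\le3(E\|S\|^2)^2$, Hölder's inequality gives $E\|S\|\ge b\sqrt{T/6}$. We take $w=\pm S/\|S\|$, or $w=\phi_3$ if $S=0$. The scores $z_t=\langle w,Y_t\rangle$ then satisfy
$$
\sum_tz_t^2\le q:=2b^2T/d.
$$
No rule has smaller expected loss than the conditional mean of $Y_{t+1}$ given the past. It therefore suffices to bound the gain of a hindsight benchmark over that conditional mean.

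*Classes (VAR1) and (OBL).* Here we use the familiar construction for regression in a Hilbert space. Take $Y_t=\xi_t\phi_1+Z_t$, $k=1$, and $w=S/\|S\|$. The conditional mean is zero.

The forecast $z_t\phi_1$ belongs to (VAR1), with loadings $\phi_1$ and $w$, and gains at least $2\|S\|-q$. The loadings $\phi_1$ and $(\phi_1+w)/\sqrt2$, with coefficients $0$ and $1$, give the (OBL) forecast $z_t(\phi_1+w)$. It gains
$$
\sum_{t<T}\big[2z_t(\xi_{t+1}+z_{t+1})-2z_t^2\big]\ge2\|S\|-4q.
$$

*Class (AR2).* Let $\zeta_t=\frac14\zeta_{t-2}+\xi_t$, with $\zeta_t=0$ for $t\le0$, and define
$$
v_t=\big(\zeta_t-\tfrac12\zeta_{t-1},\ \zeta_t+\tfrac12\zeta_{t-1},\ \zeta_t\big)'.
$$
Then $\|v_t\|\le3$ and
$$
v_{t+1}=M_1v_t+M_2v_{t-1}+\xi_{t+1}\mathbf 1,\qquad M_1=\operatorname{diag}(-\tfrac12,\tfrac12,0),\quad M_2=\operatorname{diag}(0,0,\tfrac14).
$$
Both $v_t$ and $\mathbf 1=(1,1,1)'$ are orthogonal to $\nu=(1,1,-2)'/\sqrt6$. Fix an isometry $\iota$ from $\nu^\perp$ onto the span of $\phi_1,\phi_2$, and set $Y_t=\iota v_t+Z_t$.

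In hindsight, take $k=2$ and $w=-S/\|S\|$, and extend $\iota$ to an isometry on $\mathbb R^3$ by $\iota\nu=w$. The images of the three coordinate vectors are orthonormal loadings, with score vector $F_t=v_t+z_t\nu$. The forecast $\iota(M_1F_t+M_2F_{t-1})$ belongs to (AR2). It differs from the conditional mean by $\iota g_t$, where
$$
g_t=z_tM_1\nu+z_{t-1}M_2\nu,\qquad\sum_{t<T}\|g_t\|^2\le q.
$$
Since $\mathbf 1'M_1\nu=0$ and $\mathbf 1'M_2\nu=-1/(2\sqrt6)$, its gain is
$$
\sum_{t<T}\big[2(\xi_{t+1}\mathbf 1+z_{t+1}\nu)'g_t-\|g_t\|^2\big]\ge\|S\|/\sqrt6-3q .
$$

In all three cases, the expected gain is at least
$$
\frac{b\sqrt T}{6}-\frac{8b^2T}{d}=\frac d{1152},
$$
which proves the lower bound.

For the upper bound on $\Theta_0$, every benchmark in the three classes has the form $A_1Y_t+A_2Y_{t-1}$, with $(A_1,A_2)$ in a Hilbert–Schmidt ball of universal radius. On this ball, the squared losses are convex with uniformly bounded gradients. Projected online gradient descent has regret $O(\sqrt T)$ for any such losses on a bounded closed convex set, with a constant depending only on the diameter and the gradient bound (Zinkevich 2003). ∎
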